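\documentclass{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\PA}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Markov solutions for limiting empirical measures]{Markov solutions for the limiting empirical measures of stochastic approximation in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\pi$ be a probability measure on $\R^2$ and $b$ a $\pi$-integrable vector field with $\mathrm{div}(b\pi)=0$. We show that $\dot x=b(x)$ has a stationary solution with marginal $\pi$ that is a time-homogeneous Markov process in its own filtration. No continuity, uniqueness or absolute continuity is assumed, and trajectories may merge, branch and form loops at all scales. It follows that for a bounded two dimensional stochastic approximation with discontinuous dynamics, under the usual conditions on stepsizes and noise, almost surely every limiting empirical measure is realized by a stationary Markov solution of the limiting differential inclusion. The general question in dimension three or more is left open.
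\end{abstract}

\maketitle

\section{Introduction}

The time averages of a stochastic approximation algorithm with discontinuous dynamics are described by closed measures \cite{Bianchi}. Borkar and Shah \cite{BS} use the theorems of Echeverr\'ia \cite{Ech}, Stockbridge \cite{Stock} and Bhatt and Borkar \cite{Bhatt} to attach to each such measure a stationary solution of the limiting differential inclusion, governed by a stationary Markov control. They close by observing that the \emph{state process} need not be Markov. This raises the question whether it can always be chosen to be so, that is, whether every limiting empirical measure is the equilibrium of some memoryless dynamics allowed by the inclusion. The same gap is known in ergodic control. The first open problem in the Epilogue of \cite{ABG} asks for an optimal process that is both ergodic and Markov. Krylov's selection (Chapter 12 of \cite{SV}) gives Markov solutions, but it does not preserve a prescribed marginal.

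We answer the question for every closed measure in the plane. The closest earlier result known to us is that of Boubel and Juillet \cite{BJ}, who represent finite energy solutions of the continuity equation on the line by time-inhomogeneous Markov processes. There, time orders the points of a trajectory in the space-time plane. Here a trajectory can return to a point, and it must use the same transition law at every visit. Markov representations for Fokker--Planck equations are obtained in \cite{BCR} under a uniqueness hypothesis; see also \cite{Pitcho} on Markovian measures on continuous paths. In the plane, bounded fields preserving Lebesgue measure can be treated through the level curves of a Lipschitz stream function \cite{ABC}. A general divergence free measure is a superposition of closed curves \cite{BG}, but these curves may overlap, and following one of them then need not be a Markov process.

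We use three ideas from elsewhere. Passing the Markov property to a limit within a compact class of kernels goes back to Kellerer \cite{Kellerer}, and is done with monotone kernels in \cite{BJ}. Our approximating chain is a version of the upwind scheme, whose analysis by martingales and time reversal is due to Delarue and Lagouti\`ere \cite{DL}. The monotonicity in Lemma \ref{exit} is a form of the total positivity of planar hitting laws \cite{KM,Fomin}. What we add is that this monotonicity forces strong compactness for an arbitrary planar flux, and does so uniformly enough to give the Markov property at fixed times.

The next section collects the known facts that we need. Section 3 contains the results and their proofs.

\section{Stochastic approximation: preliminaries}

Consider the iteration in $\R^d$
\begin{equation}
x(n+1)=x(n)+a(n)\big(z(n)+M(n+1)\big),\qquad z(n)\in H(x(n)),\ n\ge0. \label{SA}
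\end{equation}
The set-valued map $H$ is locally bounded, has a closed graph, and has nonempty convex values. The pairs $(x(n),z(n))$ are adapted to a filtration $\{\F_n\}$, for which $\{M(n)\}$ is a martingale difference sequence. We assume that $a(n)>0$ and that, for some $K>0$,
\begin{equation}
\begin{gathered}
\sum_n a(n)=\infty,\qquad \sum_n a(n)^2<\infty,\\
E\big[|M(n+1)|^2\,\big|\,\F_n\big]\le K(1+|x(n)|^2),\qquad \sup_n|x(n)|<\infty\ \text{ a.s.}
\end{gathered}\label{ass}
\end{equation}
The limiting dynamics is the inclusion $\dot x\in H(x)$ \cite{BHS}.

The main example is $z(n)=h(x(n))$ with $h$ Borel and locally bounded. One can then take for $H$ the Krasovskii map
$$K_h(x):=\bigcap_{\delta>0}\overline{co}\,h(B_\delta(x)),$$
where $B_\delta(x)$ is the ball of radius $\delta$ about $x$. The smaller Filippov map $F_h$ is defined in the same way, with a further intersection over all removals of a Lebesgue-null set from $B_\delta(x)$. Since $h(x)\in F_h(x)$ for Lebesgue-a.e.\ $x$ (Proposition 2 of \cite{BOQ}), one can take $H=F_h$, as in \cite{BS}, under the following condition.

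\medskip
\noindent$(\dagger)$ The law of $x(n)$ is absolutely continuous for every $n$.
\medskip

Write $\PA(S)$ for the probability measures on $S$ with the topology of weak convergence. The empirical measures of (\ref{SA}) are
$$\mu_n:=\frac{\sum_{k<n}a(k)\delta_{(x(k),z(k))}}{\sum_{k<n}a(k)}\in\PA(\R^d\times\R^d).$$

\begin{theorem}[\cite{Bianchi,BS}]\label{closed}
Under (\ref{ass}), almost surely, every limit point $\mu^*$ of $\{\mu_n\}$ has compact support contained in the graph of $H$, and is closed:
$$\int\langle\nabla f(x),z\rangle\,\mu^*(dx\,dz)=0\qquad\forall f\in C^1_c(\R^d).$$
\end{theorem}

Indeed, expand $f(x(n))-f(x(0))$ by Taylor's formula, for $f$ in a countable dense family of smooth functions. By (\ref{ass}) the martingale term and the second order term remain bounded a.s., and one divides by $\sum_{k<n}a(k)$.

If $\pi$ is the first marginal of $\mu^*$ and $b(x)$ is the conditional mean of $z$ given $x$, then
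\begin{equation}
\int|b|\,d\pi<\infty,\qquad \int\langle\nabla f,b\rangle\,d\pi=0\quad\forall f\in C^1_c(\R^d). \label{div}
\end{equation}
Let $\pi\in\PA(\R^d)$ and a Borel field $b$ satisfy (\ref{div}). A \emph{stationary solution} for $(\pi,b)$ is a stationary process $X_t$, $t\in\R$, with marginal $\pi$, whose paths are a.s.\ locally absolutely continuous with $\dot X_t=b(X_t)$ for a.e.\ $t$.

Such a process always exists. By the superposition principle (Theorem 3.4 of \cite{AC}), (\ref{div}) implies that there is a law on integral curves of $b$ over $[0,1]$ all of whose marginals equal $\pi$. Glue copies of it along the integers, conditionally independently given the endpoints, and shift time by an independent uniform variable on $[0,1]$.

\section{Main results}

Our main result is the following. It is applied to (\ref{SA}) in Section \ref{sec:emp}.

\begin{theorem}\label{main}
Let $d=2$ and let $(\pi,b)$ satisfy (\ref{div}). Then there is a stationary solution $X$ for $(\pi,b)$ that is a time-homogeneous Markov process. That is, there is a strongly continuous semigroup $\{S_t\}$ of $\pi$-preserving Markov operators on $L^1(\pi)$ such that
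$$E[\varphi(X_{s+t})\mid X_r,\ r\le s]=S_t\varphi(X_s)\quad\text{a.s.}$$
for all $s\in\R$, $t\ge0$ and $\varphi\in L^1(\pi)$. Its generator extends $f\mapsto\langle b,\nabla f\rangle$, $f\in C^1_c(\R^2)$.
\end{theorem}

\noindent\textbf{Example 1:} Traverse the boundary of $[-1,0]\times[0,1]$ counterclockwise and that of $[0,1]^2$ clockwise, both at unit speed. Both motions go up the common side, so they define a field $b$. Let $\pi$ be the average of the two normalized length measures. Choosing one loop at random and staying on it gives a stationary solution. It is not Markov, because on the common side the past reveals the next turn. Tossing a fair coin at each visit to the fork $(0,1)$ gives a Markov solution.

\medskip

In general there is no next fork at which to toss a coin. For instance, $b\pi$ can be a smooth field plus a summable series of circulations around all dyadic subsquares of a square. One has to erase the memory at finer and finer scales, and the difficulty is that weak limits of Markov processes need not be Markov.

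It suffices to prove Theorem \ref{main} when
\begin{equation}
b\ne0\quad\pi\text{-a.e.} \label{nonzero}
\end{equation}
To see this, let $Z=\{b=0\}$. If $\pi(Z)=1$, use constant paths. Otherwise $\pi(\cdot\mid Z^c)$ also satisfies (\ref{div}). Mix a Markov solution for it with constant paths started in $Z$, using the weights $\pi(Z^c)$ and $\pi(Z)$. At each fixed time the state a.s.\ identifies the component, so the mixture is Markov.

From now on we assume (\ref{nonzero}) and fix some stationary solution $W$. The total mass of a measure $\nu$ is denoted by $|\nu|$.

\subsection{Flux across a grid}

For a line $L=\{x_i=c\}$, $i\in\{1,2\}$, define
$$\nu_L(B):=E\,\#\{t\in[0,1):W_t\in B\},\qquad B\subset L.$$
Call $L$ \emph{regular} if $\nu_L$ is finite and, almost surely, at every time $t$ with $W_t\in L$ the path has derivative $b(W_t)$ and $b_i(W_t)\ne0$. The area formula for an absolutely continuous real function $f$ states that
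$$\int_\R\sum_{t:f(t)=c}\psi(t)\,dc=\int\psi(t)|f'(t)|\,dt\qquad\text{for Borel }\psi\ge0.$$
Applied to the coordinates of $W$, it shows that $\{x_i=c\}$ is regular for a.e.\ $c$, and that
\begin{equation}
\int_\R\nu_{\{x_i=c\}}\,dc=|b_i|\,\pi. \label{slice}
\end{equation}
Let $\nu_L^\pm$ be the restriction of $\nu_L$ to $\{\pm b_i>0\}$. These are the fluxes across $L$ in the two directions, and they are mutually singular.

Given $\theta\in[0,1]^2$ and $k\ge0$, the \emph{lines of level $k$} are the lines $\{x_i=c\}$ with $c\in\theta_i+2^{-k}\Z$. They cut the plane into closed squares, the \emph{cells of level $k$}. On any horizontal or vertical line $L$, the perpendicular lines of level $m$ cut out half-open \emph{intervals of level $m$}. With $I$ running over these intervals, put
$$\kappa_m(L):=\sum_I\min\{\nu_L^+(I),\nu_L^-(I)\},\qquad \omega_m(L):=\sup_I\,\min_{y\in I}\,\nu_L(I\setminus\{y\}).$$
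Let $\nu_k$ be the sum of the measures $\nu_L$ over the lines of level $k$.

\begin{lemma}\label{grid}
There is an infinite set $\J$ of positive integers such that, for a.e.\ $\theta$:
\begin{enumerate}
\item every line $L$ of every level is regular and $\pi$-null, and $\nu_L$ charges no vertex of any cell;
\item $|\nu_k|<\infty$ for all $k$, and $4^{-k}|\nu_k|\to0$;
\item as $m\to\infty$,
$$\rho_m:=\limsup_{j\to\infty,\ j\in\J}\ 2^{-j}\sum_{L\text{ of level }j}\big(\kappa_m(L)+\omega_m(L)\big)\longrightarrow0.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from Fubini's theorem, because a finite measure has only countably many atoms. By (\ref{slice}), $\int|\nu_k|\,d\theta=2^k\int(|b_1|+|b_2|)\,d\pi$. Hence $\sum_k4^{-k}|\nu_k|<\infty$ for a.e.\ $\theta$, which gives (2).

For (3), let $L$ be regular and $\eps>0$. There are disjoint compact sets carrying all but $\eps$ of $\nu_L^+$ and of $\nu_L^-$, respectively. For large $m$ no interval of level $m$ meets both, so $\kappa_m(L)\le2\eps$. Next, finitely many atoms carry all but $\eps$ of the atomic part of $\nu_L$. For large $m$, each interval contains at most one of them and has nonatomic mass at most $\eps$. So $\omega_m(L)\le2\eps$. Both quantities are at most $|\nu_L|$. By (\ref{slice}) and dominated convergence,
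\begin{equation}
\sum_{i=1,2}\int_\R(\kappa_m+\omega_m)(\{x_i=c\})\,dc\longrightarrow0\qquad\text{for every }\theta. \label{intzero}
\end{equation}

For $\psi\in L^1(\R)$, the Riemann sums $2^{-j}\sum_{l\in\Z}\psi(\theta_i+2^{-j}l)$ converge to $\int\psi$ in $L^1([0,1],d\theta_i)$. This is clear for $\psi\in C_c(\R)$, and the sums are contractions from $L^1(\R)$ to $L^1[0,1]$. The $i$th integrand in (\ref{intzero}) does not depend on $\theta_i$. Hence, for each $m$, the sum in (3) converges in $L^1(d\theta)$, as $j\to\infty$, to the left side of (\ref{intzero}). Choose $\J$ by a diagonal argument so that the convergence holds for a.e.\ $\theta$ and all $m$.
\end{proof}

We fix such a $\theta$ for the rest of the proof.

\subsection{An approximating chain}

Let $\lambda_n$ be the probability that $W$ meets a line of level $n$. By (\ref{nonzero}) the paths are not constant, so $\lambda_n\uparrow1$. We consider only those $n$ for which $\lambda_n>0$. The visits of $W$ to the lines of level $n$ are locally finite in time, are transversal, and avoid the vertices. By stationarity, if there is one visit then there are infinitely many in both time directions.

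A \emph{passage} $\gamma$ is the piece of path between two consecutive visits. It lies in a cell $Q(\gamma)$ of level $n$, starts at a point $\alpha(\gamma)$, ends at a point $\beta(\gamma)$, and has duration $|\gamma|$. For $\nu_n$-a.e.\ $y$, let $Q(y)$ be the cell adjacent to $y$ into which $b(y)$ points. Then $Q(\gamma)=Q(\alpha(\gamma))$, and $Q(\beta(\gamma))$ is a cell sharing a side with $Q(\gamma)$.

Let $\Lambda(B)$ be the expected number of passages in $B$ that start during $[0,1)$. By stationarity, $\alpha$ and $\beta$ both have distribution $\nu_n$ under $\Lambda$. The Palm inversion formula gives
\begin{equation}
\int\Lambda(d\gamma)\int_0^{|\gamma|}f(\gamma(s))\,ds=E[f(W_0);\ W\text{ meets a line of level }n]. \label{palm}
\end{equation}

Define a Markov chain of passages as follows: given $\gamma_l$, draw $\gamma_{l+1}$ from $\Lambda$ conditioned on $Q(\gamma_{l+1})=Q(\beta(\gamma_l))$. Thus the chain remembers only the cell that it has just entered. Write $P_Q$ for its law when the first passage is drawn in this way in the cell $Q$, and put $P_y:=P_{Q(y)}$. Since $\alpha$ and $\beta$ have the same distribution, $\Lambda/|\Lambda|$ is invariant. In the stationary chain read backwards, $\gamma_l$ is drawn from $\Lambda$ conditioned on $Q(\beta(\gamma_l))=Q(\gamma_{l+1})$.

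Take the stationary chain $(\gamma_l)_{l\in\Z}$ and bias its law by $|\gamma_0|$. Place the time origin uniformly within $\gamma_0$, and run through the passages in order. This gives a stationary right-continuous process. Let $Y^n$ be this process with probability $\lambda_n$. With the remaining probability, let $Y^n$ be a copy of $W$ conditioned to avoid the lines of level $n$.

We call the end of a passage $\gamma_l$ a \emph{crossing}, with \emph{location} $\beta(\gamma_l)$. At that moment $Y^n$ jumps, within the new cell, from $\beta(\gamma_l)$ to $\alpha(\gamma_{l+1})$. The construction and (\ref{palm}) give three properties.

\begin{enumerate}
\item[(P1)] $Y^n$ is stationary with marginal $\pi$.
\item[(P2)] The expected number of crossings located in $B$ during a time interval of length $\tau$ is $\tau\nu_n(B)$.
\item[(P3)] Suppose that a crossing after time $0$ is selected by a stopping rule and has location $y$. Given the path before this crossing, the subsequent passages have law $P_y$.
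\end{enumerate}

\begin{lemma}\label{consistent}
Put $e_n(t):=Y^n_t-Y^n_0-\int_0^tb(Y^n_s)\,ds$. For each $T$, $\sup_{|t|\le T}|e_n(t)|\to0$ in probability. The processes $Y^n-e_n$ are tight in $C(\R;\R^2)$, and each of their limit points is a stationary solution for $(\pi,b)$.
\end{lemma}

\begin{proof}
The error $e_n$ is the sum of the jumps. Let $\bar y(Q)\in Q$ be the mean of $\nu_n$ conditioned on $\{y:Q(y)=Q\}$. With $Q=Q(\gamma_{l+1})$, write a jump as
$$\big(\alpha(\gamma_{l+1})-\bar y(Q)\big)-\big(\beta(\gamma_l)-\bar y(Q)\big).$$
The first terms are martingale differences for the chain read forwards. The second terms are martingale differences for the chain read backwards. Each has norm at most $\sqrt2\,2^{-n}$.

By (P2) and Doob's inequality, the largest partial sum of the first terms over $(0,T]$ has second moment at most $8T4^{-n}|\nu_n|$. The same bound holds for the second terms, summed backwards from time $0$ over $[-T,0)$. By stationarity, both bounds can be shifted to any interval of length $T$. Lemma \ref{grid}(2) now gives the first claim.

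For $s,t\in[-T,T]$ and any $A>0$, the increment of $Y^n-e_n$ between $s$ and $t$ is at most
$$A|t-s|+\int_{-T}^T\big(|b|1_{\{|b|>A\}}\big)(Y^n_r)\,dr.$$
By (P1), the mean of the integral tends to $0$ as $A\to\infty$, uniformly in $n$. This proves tightness. A limit point $X$ is stationary with marginal $\pi$. For $\tilde b\in C_c(\R^2;\R^2)$, passing to the limit gives
$$E\Big[1\wedge\Big|X_t-X_0-\int_0^t\tilde b(X_s)\,ds\Big|\Big]\le|t|\,\|b-\tilde b\|_{L^1(\pi)}.$$
Letting $\tilde b\to b$ in $L^1(\pi)$ shows that $X$ is a solution.
\end{proof}

We shall prove that \emph{every} such limit point is Markov.

\subsection{Exit laws}

Let $R$ be a rectangle made of cells of level $n$. For the chain started in $R$, let $\zeta_R$ be the location of the first crossing out of $R$. In the stationary process, entrances to $R$ and exits from $R$ alternate, and they recur if they occur at all. Hence, by (P2) and (P3), $\zeta_R$ is defined $P_y$-a.s.\ for $\nu_n$-a.e.\ entrance point $y$, and
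\begin{equation}
\int_{\{\text{entrance points}\}}P_y(\zeta_R\in\cdot\,)\,\nu_n(dy)=\nu_n\big(\cdot\cap\{\text{exit points}\}\big). \label{balance}
\end{equation}

The next lemma is where the topology of the plane enters. It says that the exit law has bounded variation in the entrance point, up to an error controlled by the opposing flux.

\begin{lemma}\label{exit}
Let $I$ be an interval made of sides of cells of level $n$ and contained in one side of $R$. Let $L$ be the line containing $I$, and let $\nu^{in}\in\{\nu^+_L,\nu^-_L\}$ be the flux directed into $R$. Let $g:\R^2\to[-1,1]$ be Lipschitz. For entrance points $y\in I$ put
$$u(y):=E_y\,g(\zeta_R),\qquad q(y):=P_y(\zeta_R\in I).$$
Then
\begin{equation}
\int_Iq\,d\nu^{in}\le\min\{\nu_L^+(I),\nu_L^-(I)\}. \label{back}
\end{equation}
Moreover, there is $\tilde u:I\to[-1,1]$, of total variation at most $\Lip(g)$ times the perimeter of $R$, such that
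\begin{equation}
|u-\tilde u|\le2q+2^{-n}\Lip(g)\qquad\nu^{in}\text{-a.e.\ on }I. \label{bv}
\end{equation}
If $g$ vanishes on $R$, then $\tilde u=0$.
\end{lemma}

\begin{proof}
The bound (\ref{back}) follows from $q\le1$ and (\ref{balance}).

We may suppose that $I$ lies on the left side of $R$. List the cell sides in $\partial R\setminus I$ as $J_1,\dots,J_N$, going clockwise from the top of $I$ to its bottom. Fix $l<N$ and put $A=J_1\cup\dots\cup J_l$ and $B=J_{l+1}\cup\dots\cup J_N$. For cells $Q\subset R$ that carry positive $\Lambda$-mass, let $p_A(Q)$ and $p_B(Q)$ be the $P_Q$-probabilities of leaving $R$ through $A$ and through $B$. Where $p_A+p_B>0$, put
$$r_l:=\frac{p_A}{p_A+p_B}.$$
We claim that $r_l$ is nondecreasing as one goes up the cells along $I$.

Suppose instead that $Q$ lies below $Q'$ and $r_l(Q)>a>r_l(Q')$. The function $\psi:=(1-a)p_A-a\,p_B$ satisfies $\psi(Q)>0>\psi(Q')$. It is the mean of a payoff that equals $1-a$ on exit through $A$, equals $-a$ on exit through $B$, and is $0$ otherwise. Stop the chain when it first enters a cell of $R$ where $\psi\le0$. The Markov property gives
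$$0<\psi(Q)\le(1-a)\,P_Q(\text{exit through $A$ without visiting }\{\psi\le0\}).$$
So there is a path of neighbouring cells of $R$, all with $\psi>0$, from $Q$ to a cell with a side in $A$. In the same way there is a path of cells with $\psi<0$ from $Q'$ to a cell with a side in $B$.

Join the centres of the successive cells in each path. Extend each of the two curves to the midpoint of its initial side in $I$ and to the midpoint of its exit side. The paths have no cell in common, so the curves are disjoint. But the clockwise order of their endpoints on $\partial R$ is: the side of $Q$, the side of $Q'$, a side in $A$, a side in $B$. Two curves in a rectangle with interlaced endpoints must meet. This contradiction proves the claim.

Let $g_l$ be the value of $g$ at the midpoint of $J_l$. On the sides in $I$ of those cells where the $r_l$ are defined, put
$$\tilde u:=g_N+\sum_{l<N}(g_l-g_{l+1})\,r_l.$$
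This is the mean of $g$ at the midpoint of the exit side, conditioned on exit outside $I$. By the claim, its variation is at most $\sum_l|g_l-g_{l+1}|$, which is at most $\Lip(g)$ times the perimeter. Extend it to the rest of $I$ by neighbouring values, without increasing the variation. If it is defined nowhere, take $\tilde u=0$. Splitting $E_y\,g(\zeta_R)$ according to whether $\zeta_R\in I$ gives (\ref{bv}).
\end{proof}

Now fix $k$ and let $n\ge k$. The next crossing of a line of level $k$ is the exit from the current cell of level $k$. By (\ref{balance}), the operator
$$K_ng(y):=E_y\,g(\text{location of the next crossing of a line of level }k)$$
preserves $\nu_k$. It is therefore a contraction of $L^1(\nu_k)$.

\begin{lemma}\label{compact}
Let $F$ be bounded and continuous on $(\R^2)^N$. Under $P_y$, put $\xi_1=y$ and let $\xi_2,\xi_3,\dots$ be the locations of the subsequent crossings of lines of level $k$. Then the functions
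$$g_n(y):=E_yF(\xi_1,\dots,\xi_N),\qquad n\ge k,$$
form a relatively compact set in $L^1(\nu_k)$.
\end{lemma}

\begin{proof}
First let $g$ be Lipschitz with $|g|\le1$, and let $n\ge m\ge k$. Apply Lemma \ref{exit} to each cell $R$ of level $k$ and each interval $I$ of level $m$ in its boundary. It shows that the $L^1(\nu_k)$-distance from $K_ng$ to a certain set $\mathcal C_m$ is at most
$$4\sum_{L\text{ of level }k}\kappa_m(L)+2^{-n}\Lip(g)|\nu_k|.$$
Here $\mathcal C_m$ consists of the functions which, on each interval of level $m$ and for each of the two directions, agree with a $[-1,1]$-valued function of variation at most $4\Lip(g)$. This set does not depend on $n$. It is relatively compact by Helly's selection theorem and dominated convergence. The sum above tends to $0$ as $m\to\infty$, again by dominated convergence. Hence $\{K_ng\}$ is relatively compact.

The $K_n$ are contractions and bounded Lipschitz functions are dense. So $\{K_nf_n\}$ is relatively compact whenever $\{f_n\}$ is. If $F=f_1\otimes\dots\otimes f_N$, then
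$$g_n=f_1K_n(f_2K_n(\cdots K_nf_N)),$$
and the lemma follows by induction. The Stone--Weierstrass theorem extends it to $F$ vanishing at infinity. Finally, if $y$ has distribution $\nu_k$ then so does each $\xi_i$. A cutoff in each variable therefore approximates the general case, uniformly in $n$.
\end{proof}

\subsection{The Markov property}

\begin{proof}[Proof of Theorem \ref{main}]
Restrict $n$ to a subsequence along which the processes of Lemma \ref{consistent} converge in law to a stationary solution $X$. Write $Y$ for $Y^n$, and let $\G:=\sigma(Y_s,s\le0)$. Fix $t>0$, a Lipschitz function $\varphi$ with $|\varphi|\le1$, and $\eps>0$.

We shall approximate $E[\varphi(Y_t)\mid\G]$ by a function of $Y_0$ that does not depend on $n$. Levels $k\le m\le m'<j$ will be chosen in that order, and all estimates are for sufficiently large $n$.

\medskip
\noindent\emph{Step 1: Initial progress.} Let $d(x)$ be a Borel choice, among the four unit coordinate directions, of one that maximizes $\langle d,b(x)\rangle$. We claim that there are $c>0$ and $s_0\in(0,1)$ such that, with probability at least $1-\eps$,
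\begin{equation}
\int_0^s\langle d(Y_0),b(Y_r)\rangle\,dr\ge cs\qquad\text{for all }s\in[0,s_0]. \label{progress}
\end{equation}
By (\ref{nonzero}) we can choose $c$ with $\pi(\langle d,b\rangle\le4c)<\eps/4$. Take $\tilde b\in C_c(\R^2;\R^2)$ with $\|b-\tilde b\|_{L^1(\pi)}<c\eps/4$. By Markov's inequality and the maximal ergodic inequality, each of
$$|b-\tilde b|(Y_0),\qquad\sup_{s>0}\frac1s\int_0^s|b-\tilde b|(Y_r)\,dr$$
exceeds $c$ with probability at most $\eps/4$. By Lemma \ref{consistent}, the same holds for $\sup_{0\le r\le s_0}|\tilde b(Y_r)-\tilde b(Y_0)|$ if $s_0$ is small. Outside these four events, (\ref{progress}) holds.

\medskip
\noindent\emph{Step 2: Recovering time from the crossings.} Put $T=t+5$. By Lemma \ref{consistent}, choose $\delta\in(0,1)$ such that
\begin{equation}
\sup_{|s-t|\le4\delta}|\varphi(Y_s)-\varphi(Y_t)|\le\eps \label{modulus}
\end{equation}
with probability at least $1-\eps$. Choose $w\in C_c(\R^2;\R^2)$ with
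$$T\,\|\langle w,b\rangle-1\|_{L^1(\pi)}<\delta\eps/4.$$
This is possible by (\ref{nonzero}): approximate $b/|b|^2$ in $L^1(|b|\pi)$.

Let $\tau_1<\tau_2<\cdots$ be the times after $0$ at which $Y$ crosses lines of level $k$, and let $\xi_1,\xi_2,\dots$ be the locations. If there are none, all functions of the $\xi_i$ below are taken to be $0$. Let $N_T$ be the number of these crossings up to time $T$, so that $EN_T=T|\nu_k|$. Define
$$\sigma_1:=0,\qquad\sigma_{i+1}:=\sigma_i+\langle w(\xi_i),\xi_{i+1}-\xi_i\rangle.$$
Put $\sigma(r):=\sigma_i$ on $[\tau_i,\tau_{i+1})$ and $\sigma(r):=0$ before $\tau_1$.

Between consecutive crossings, $Y$ stays in one cell of level $k$. Let $o_k$ be the largest oscillation of $w$ on such a cell. Freeze $w$ on each of these time intervals, including the incomplete first and last ones. This gives, for $r\le T$,
\begin{align*}
\Big|\sigma(r)-\int_0^r\langle w,b\rangle(Y_s)\,ds\Big|
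&\le o_k\int_0^T|b(Y_s)|\,ds\\
&\quad+\|w\|_\infty\Big(3\cdot2^{-k}+2(N_T+1)\sup_{[0,T]}|e_n|\Big).
\end{align*}
The right side tends to $0$ in probability as first $n\to\infty$ and then $k\to\infty$. By the choice of $w$, the integral on the left stays within $\delta/2$ of $r$ for all $r\le T$, with probability at least $1-\eps/2$. So we can fix $k$, with $2^{-k}<cs_0/2$, such that
\begin{equation}
\sup_{0\le r\le T}|\sigma(r)-r|\le\delta \label{clock}
\end{equation}
with probability at least $1-\eps$. Fix an integer $N>T|\nu_k|/\eps$, so that $P(N_T>N)<\eps$.

Let $\chi$ be continuous and nondecreasing, equal to $0$ on $(-\infty,t]$ and to $1$ on $[t+\delta,\infty)$. With $\sigma_i^*:=\max_{l\le i}\sigma_l$, define
$$F(\xi_1,\dots,\xi_N):=\sum_{i<N}\varphi(\xi_i)\big(\chi(\sigma^*_{i+1})-\chi(\sigma^*_i)\big).$$
This is a continuous function with $|F|\le1$.

Suppose that (\ref{clock}) holds and $N_T\le N$. Then $\tau_1\le\delta$, and a subinterval of $[0,T]$ without crossings has length at most $2\delta$. Also $\sigma_N^*\ge T-\delta$, so the weights in $F$ sum to $1$. A nonzero $i$th weight requires $\sigma_i^*<t+\delta$ and $\sigma_{i+1}^*>t$, and these imply $t-3\delta<\tau_i<t+2\delta$. Together with (\ref{modulus}), this yields
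$$E|\varphi(Y_t)-F(\xi_1,\dots,\xi_N)|\le7\eps.$$

By (P3), the conditional mean of $F$ given the path before $\tau_1$ is $g_n(\xi_1)$, with $g_n$ as in Lemma \ref{compact}. By that lemma, there are a further subsequence and a compactly supported Lipschitz function $g$ with $|g|\le1$ such that $\|g_n-g\|_{L^1(\nu_k)}\le\eps$. By (P2),
$$E|g_n(\xi_1)-g(\xi_1)|\le\eps+2P(\tau_1>1)\le3\eps.$$
Therefore
\begin{equation}
E\big|E[\varphi(Y_t)-g(\xi_1)\mid\G]\big|\le10\eps. \label{first}
\end{equation}

\medskip
\noindent\emph{Step 3: Uniform regularity on finer lines.} We have no control on $\Lip(g)$ in terms of $k$, so we cannot simply replace $\xi_1$ by $Y_0$ in (\ref{first}). We use Lemma \ref{exit} a second time instead.

Let $k\le m\le m'<j\le n$. Let $y$ be a crossing location on a line $L$ of level $j$ that is not of level $k$. The line $L$ cuts the cell of level $k$ containing $y$ into two rectangles. Let $R(y)$ be the one into which $b(y)$ points. Let $I(y)\supset I'(y)$ be the intervals of $L$ of levels $m$ and $m'$ that contain $y$. Put
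$$u_n(y):=E_y\,g(\zeta_{R(y)}),\qquad q_n(y):=P_y(\zeta_{R(y)}\in I(y)).$$
Let $\bar u_n(y)$ be the average of $u_n$ over $I'(y)$ with respect to $\nu_L^+$ or $\nu_L^-$, according to the direction of crossing at $y$.

Since $g$ has compact support, at most $N_m$ intervals of level $m$ on $L$ lie in cells of level $k$ on which $g$ is not identically zero. Here $N_m<\infty$ does not depend on $L$, $m'$, $j$ or $n$. We claim that
\begin{equation}
\int\big(2q_n+|u_n-\bar u_n|\big)\,d\nu_L\le12\kappa_m(L)+16N_m\Lip(g)\,\omega_{m'}(L)+2^{1-n}\Lip(g)|\nu_L|. \label{line}
\end{equation}
Apply Lemma \ref{exit} on each interval of level $m$, once for each direction. This gives
$$\int q_n\,d\nu_L\le2\kappa_m(L),\qquad\int|u_n-\tilde u|\,d\nu_L\le4\kappa_m(L)+2^{-n}\Lip(g)|\nu_L|.$$
Averaging is a contraction in $L^1$. So replacing $u_n$ by $\tilde u$ in $\int|u_n-\bar u_n|\,d\nu_L$ costs at most twice the second bound.

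On an interval $I'$ of level $m'$, choose $y_0\in I'$ with $\nu_L(I'\setminus\{y_0\})\le\omega_{m'}(L)$. The distance in $L^1(I',\nu_L^\pm)$ between $\tilde u$ and its average is at most
$$2\int_{I'}|\tilde u-\tilde u(y_0)|\,d\nu_L^\pm\le2\,\omega_{m'}(L)\operatorname{osc}_{I'}\tilde u.$$
Within one interval of level $m$, these oscillations sum to at most $4\Lip(g)$. Summing over at most $N_m$ such intervals and over the two directions proves (\ref{line}).

Put $\tau:=3\cdot2^{-j}/c$. By Lemma \ref{grid}(3), choose $m$ with $36\rho_m/c<\eps/3$. Then choose $m'$ with $48N_m\Lip(g)\rho_{m'}/c<\eps/3$. For all large $j\in\J$, and then for large $n$, (\ref{line}) gives
\begin{equation}
\tau\sum_L\int\big(2q_n+|u_n-\bar u_n|\big)\,d\nu_L\le\eps, \label{sum}
\end{equation}
where $L$ runs over the lines of level $j$ that are not of level $k$.

The lines of level $m'$ are $\pi$-null. By Lemma \ref{consistent}, we can fix such a $j$ so large that $\tau<s_0$ and that, with probability at least $1-\eps$,
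\begin{equation}
\sup_{0\le s\le\tau}|Y_s-Y_0|<\operatorname{dist}(Y_0,\text{lines of level }m'). \label{stay}
\end{equation}

\medskip
\noindent\emph{Step 4: Reduction to the present state.} For $x$ off the grid lines, let $L(x)$ be the first line of level $j$ met by the ray from $x$ in the direction $d(x)$. Consider the interval in which $L(x)$ meets the cell of level $m'$ containing $x$. Let $G_n(x)$ be the value of $\bar u_n$ on this interval for the direction $d(x)$, and $0$ if that value is undefined. Then $|G_n|\le1$, and $G_n(x)$ depends only on $d(x)$ and on the cell of level $j$ containing $x$. This countable partition does not depend on $n$, so $\{G_n\}$ is relatively compact in $L^1(\pi)$.

Let $D$ be the event that $Y$ crosses $L(Y_0)$ by time $\tau$, and that up to the first such crossing, including its location $\eta$, it stays in the interior of one cell of level $m'$. This event is determined by the path before that crossing. On $D$ the crossing has direction $d(Y_0)$, so $\bar u_n(\eta)=G_n(Y_0)$. On $D$, let $\zeta$ be the location of the subsequent exit from $R(\eta)$. By (P3),
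\begin{equation}
E\big[1_D\,(g(\zeta)-u_n(\eta))\,\big|\,\G\big]=0. \label{zero}
\end{equation}

Let $\Omega_0$ be the event that (\ref{progress}) and (\ref{stay}) hold and that $\sup_{[0,1]}|e_n|\le2^{-j}$. Then $P(\Omega_0^c)\le3\eps$. On $\Omega_0$,
$$\langle d(Y_0),Y_s-Y_0\rangle\ge cs-2^{-j},\qquad0\le s\le s_0.$$
This has two consequences. First, $\tau_1\le s_0$, because $cs_0-2^{-j}>2^{-k}$. Second, throughout $[\tau,s_0]$ the path is at least $2^{-j}$ beyond $L(Y_0)$. So $L(Y_0)$ is crossed by time $\tau$, and is not crossed during $(\tau,s_0]$. In particular $\Omega_0\subset D$.

On $\Omega_0$, the exit from $R(\eta)$ occurs in one of two ways. It may be the first crossing of a line of level $k$, and then $\zeta=\xi_1$. Otherwise it is a crossing of $L(Y_0)$ before $\tau_1$. It then occurs by time $\tau$, and (\ref{stay}) gives $\zeta\in I(\eta)$. Thus $\zeta=\xi_1$ on $\Omega_0\cap\{\zeta\notin I(\eta)\}$.

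Using (\ref{zero}) and (P3), and then (P2) and (\ref{sum}), we obtain
\begin{align*}
E\big|E[g(\xi_1)\mid\G]-G_n(Y_0)\big|
&\le2P(\Omega_0^c)+E\Big[1_D\big(2q_n(\eta)+|u_n(\eta)-\bar u_n(\eta)|\big)\Big]\\
&\le7\eps.
\end{align*}
Along a further subsequence, $\|G_n-G\|_{L^1(\pi)}\le\eps$ for one bounded continuous function $G$. With (\ref{first}), this gives
\begin{equation}
E\big|E[\varphi(Y_t)\mid\G]-G(Y_0)\big|\le18\eps. \label{final}
\end{equation}

\medskip
\noindent\emph{Step 5: Passage to the limit.} Let $\Psi$ be a continuous function of finitely many coordinates at times $s\le0$, with $|\Psi|\le1$. By (\ref{final}),
$$|E[\Psi(Y)(\varphi(Y_t)-G(Y_0))]|\le18\eps.$$
This inequality passes to the limit $X$. Taking the supremum over $\Psi$ gives
$$E\big|E[\varphi(X_t)\mid X_s,\ s\le0]-G(X_0)\big|\le18\eps.$$
The process $X$ was fixed before $\eps$, and $\eps$ is arbitrary. So this conditional expectation lies in the closed subspace of $L^1$ consisting of functions of $X_0$. By density, the same is true for every $\varphi\in L^1(\pi)$.

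Put $S_t\varphi(x):=E[\varphi(X_t)\mid X_0=x]$. By stationarity, these are $\pi$-preserving Markov operators and the stated Markov property holds at every time $s$. The semigroup law follows by conditioning twice. Strong continuity follows from the continuity of the paths. Finally, for $f\in C_c^1(\R^2)$, the equation $\dot X=b(X)$ gives $S_tf-f=\int_0^tS_s\langle b,\nabla f\rangle\,ds$, which identifies the generator on such $f$.
\end{proof}

\subsection{Limiting empirical measures}\label{sec:emp}

We now return to the iteration (\ref{SA}).

\begin{theorem}\label{emp}
Let $d=2$ and assume (\ref{ass}). Almost surely, the following holds for every limit point $\mu^*(dx\,dz)=\pi(dx)v(dz|x)$ of $\{\mu_n\}$. There is a stationary time-homogeneous Markov process $X$ with Lipschitz paths and marginal $\pi$ such that, with probability one,
$$\dot X_t=\int z\,v(dz|X_t)\in H(X_t)\qquad\text{for a.e.\ }t.$$
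Thus $\mu^*$ is the occupation measure of a Markov state process under the stationary Markov relaxed control $v$. If $z(n)=h(x(n))$ with $h$ Borel and locally bounded, the paths of $X$ are Krasovskii solutions of $\dot x=h(x)$. Under $(\dagger)$ they are Filippov solutions.
\end{theorem}

\begin{proof}
Fix a sample path of the iteration for which Theorem \ref{closed} holds, and put $b(x):=\int z\,v(dz|x)$. Then $b$ is $\pi$-essentially bounded and $(\pi,b)$ satisfies (\ref{div}). For $\pi$-a.e.\ $x$, the measure $v(\cdot|x)$ is carried by the closed convex set $H(x)$, so $b(x)\in H(x)$. Take $X$ from Theorem \ref{main}. Since its marginal is $\pi$, it a.s.\ spends zero time in the exceptional set. The last two assertions follow on taking $H=K_h$ and $H=F_h$.
\end{proof}

\begin{remark}
The same argument applies to a control system $\dot x=\bar m(x,u)$ confined to a compact set $C\subset\R^2$, with $\bar m$ continuous and $u$ in a compact metric space $U$. The measures $\mu\in\PA(C\times U)$ with $\int\langle\nabla f,\bar m\rangle\,d\mu=0$ for all $f\in C_c^1(\R^2)$ form a compact set, which contains all limiting occupation measures. By Theorem \ref{main}, each of them is realized by a stationary Markov state process. If this set is nonempty, any lower semicontinuous criterion therefore attains its minimum over it at such a process. This includes constrained and nonlinear criteria, whose minimizers need not be extreme points.
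\end{remark}

\begin{remark}
The Markov property in Theorem \ref{main} is at fixed times. It cannot be replaced by the strong Markov property for the right-continuous filtration. In Example 1, that property would force the same turn at every visit to the fork, which is incompatible with $\pi$. Note also that Theorem \ref{emp} realizes the measure $\mu^*$. It does not say that the interpolated iterates converge in law to $X$.
\end{remark}

\begin{remark}
We have not settled whether Theorem \ref{main} holds for $d\ge3$. The grid and the approximating chain make sense in every dimension. What fails is the proof of Lemma \ref{exit}, because two paths in space can pass each other without meeting.
\end{remark}

\end{document}
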